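# Learning in Causal Markov Games with Hidden Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Causal Markov Game, each agent may condition its action on a private natural action, or intuition. Existing learners either record all intuitions after play or recover them under identification assumptions. We determine what it costs to do neither. There are $n\ge2$ agents with $m$ actions each and rewards in $[0,1]$. A central learner assigns policies and sees states and rewards, but the intuitions and executed actions of $k$ agents are never logged. For a fixed number of agents, number of states and horizon, we show that the minimax number of episodes needed to learn an $\epsilon$-approximate Causal Nash Equilibrium is

$$\widetilde\Theta\left(\frac{m^{n+1}}{\epsilon^2}\min\Big\{m^k,\ \frac{m^2}{\epsilon^2}\Big\}\right),$$

provided $m$ is large and $\epsilon\le1/\mathrm{polylog}(m)$. The first two hidden agents thus cost a factor of $m$ each, and all further ones together cost at most $\epsilon^{-2}$. The lower bound holds with a single stage, independent intuitions and only one unknown reward function. The matching algorithm needs no identification assumptions, although we do not bound its running time.

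## 1 Introduction

Causal Markov Games (CMGs) [Maiti and Bareinboim, 2026; henceforth MB] model agents whose natural actions are confounded with rewards and transitions. The target of learning is a Causal Nash Equilibrium (CNE), in which each agent acts on its own intuition. For $n$ agents with $m$ actions, $S$ states and horizon $H$, MB prove that $\widetilde O(H^4S^2m^{2n}/\epsilon^2)$ episodes suffice when every intuition is logged. For two agents they also treat an unlogged intuition, assuming that certain mixtures can be identified and labeled. They give no sample lower bounds.

This leaves open how much logging their guarantee needs. Withholding intuitions alone hides nothing from a learner that chooses the policies, because executed actions can be decoded (Ex. 2.2). The question has content when an agent's executed action is withheld too.

**Example 1.1 (Rule cards).** A hospital gives each member of a team a card of the form "if your instinct is $x'$, do $x$", and it records patient outcomes. Suppose the $m$ instincts are equally likely, and editing one line of a card improves the outcome by $\epsilon$ whenever that line applies. If instincts are logged, the hospital can isolate the relevant cases and detect the edit in about $m/\epsilon^2$ episodes. If only outcomes are logged, it sees a shift of $\epsilon/m$ and needs about $m^2/\epsilon^2$. □

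The example suggests that every hidden agent costs a factor of $m$. We show that this is right only at high accuracy. Our contributions, for fixed $n$, are as follows.

1. We prove the lower bound in the abstract for every $0\le k\le n$, large $m$ and $\epsilon\le1/\mathrm{polylog}(m)$ (Thm. 2.3).
2. We give a learner that matches it up to logarithms and a polynomial in $S$ and $H$ (Thm. 3.2). For fixed $S,H$, the order $m^{2n}/\epsilon^2$ of MB is therefore attainable with just one logged agent. At high accuracy, such as $\epsilon=m^{-n}$, that order is optimal with one logged agent and unattainable with none.
3. We show that evaluating all policies takes $\Omega(m^{n+k}/\epsilon^2)$ episodes for $m\ge4$ and $\epsilon\le1/12$ (Prop. 2.4). For $k\ge4$ and $\epsilon=m^{-o(1)}$, learning a uniformly accurate model before planning is therefore polynomially suboptimal.

### 1.1 Preliminaries

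**Notation.** Constants may depend on $n$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide logarithmic factors. We write $\langle x\rangle=\min\{1,\max\{0,x\}\}$, coordinatewise for vectors, and $[M]=\{1,\dots,M\}$.

**Causal Markov Games.** We use the conditional model of [MB, Lem. B.3 and Def. D.1]. At stage $h$ in state $s$, the intuitions $\mathbf X'_h\in[m]^n$ are drawn from $\rho_h(\cdot\mid s)$, independently of the past. A *counterfactual policy* draws agent $i$'s executed action $X_{i,h}$ from $\pi_{i,h}(\cdot\mid s,X'_{i,h})$. The joint law of the rewards $\mathbf Y_h\in[0,1]^n$ and the next state depends only on $(h,s,\mathbf X'_h,\mathbf X_h)$.

Let $W_i^\pi$ be agent $i$'s expected total reward from the initial state. A product policy $\pi$ is an *$\epsilon$-CNE* if $W_i^{(\pi_i',\pi_{-i})}\le W_i^\pi+\epsilon$ for all $i$ and all counterfactual policies $\pi_i'$.

### 1.2 Related Work

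The closest work is MB, whose first learner builds on Liu et al. [2021]. Without intuitions, Göös and Rubinstein [2018] prove that two-player Nash equilibria need $m^{2-o(1)}$ queries at constant accuracy. A single hidden agent poses a multi-task bandit problem with aggregate feedback [Cohen et al., 2017]. We know of no earlier minimax rate for equilibrium learning with hidden agents.

Our lower bound adapts several ideas. The vector field is a variant of that of Hirsch et al. [1989], and splitting an address among players comes from Göös and Rubinstein. Simulating gates by players or types follows Daskalakis et al. [2009] and Rubinstein [2015]. Bernasconi et al. [2026] prove query lower bounds for circuits with oracle gates. We build our own circuit because we need hardness nearly linear in the size of the oracle's table. Our moment-matched distributions use the square-supported dual polynomial idea of Špalek [2008]; see also Bogdanov et al. [2016].

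Our learner uses the slate weights of Swaminathan et al. [2017], the solve-and-verify scheme of Goldberg and Roth [2016], a multiplicative update as in Hardt and Rothblum [2010], and a policy cover as in Daskalakis et al. [2023].

## 2 Causal Markov Games with Hidden Agents

**Definition 2.1 (Learning with $k$ hidden agents).** Agents $1,\dots,k$ are *hidden* and the others are *logged*. Before each episode the learner chooses a product counterfactual policy, which the agents execute. It then sees all states, all rewards, and the pairs $(X'_{i,h},X_{i,h})$ for $i>k$. Let $K^*_k$ be the least episode budget with which some learner returns an $\epsilon$-CNE with probability at least $2/3$ in every CMG with parameters $n,m,S,H$.

The case $k=0$ is the post-hoc observability of MB.

**Example 2.2 (Executed actions reveal intuitions).** Suppose $X_i$ is recorded and $X_i'$ is not. The learner draws a uniform shift $d_i$ and assigns the rule $X_i=X_i'+d_i \bmod m$. The executed action is uniform and independent of the intuition, as in ordinary uniform exploration. Yet the learner can compute $X_i'=X_i-d_i \bmod m$. □

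Define
$$R_k(m,\epsilon)=\frac{m^{n+1}}{\epsilon^2}\min\Big\{m^k,\frac{m^2}{\epsilon^2}\Big\}.$$

**Theorem 2.3 (Lower bound).** *For every $n\ge2$ there are constants $C,m_0$ such that, for all $m\ge m_0$, $0\le k\le n$, $S,H\ge1$ and $0<\epsilon\le(\log m)^{-C}$,*
$$K_k^*\ \ge\ R_k(m,\epsilon)\big/\log^C(m/\epsilon).$$
*This holds already for one-stage games with independent intuitions and Bernoulli rewards, in which only agent 1's reward function is unknown.*

The proof is in Appendices B.1–B.5. We sketch it for $k\ge1$, ignoring logarithms. Every approximate equilibrium of the hard game inverts a permutation, whose bits are stored at $L$ addresses. Agents $2,\dots,n$ select an address through their policies. The bit stored there determines how often agent 1 has a profitable action.

A best response reads this bit automatically, whereas the learner must spend about $m^3/\epsilon^2$ episodes on it. A logged agent offers $m$ orthogonal addresses. A hidden agent offers $m^2$, because the learner sees only an average over its intuitions. Boundedness of the rewards caps the total at $m^n/\epsilon^2$. So $L\approx\min\{m^{n+k-2},m^n/\epsilon^2\}$, and $Lm^3/\epsilon^2\approx R_k$.

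For policy evaluation, the cost keeps growing with $k$ at every small accuracy.

**Proposition 2.4 (Evaluating all policies).** *Let $m\ge4$, $\epsilon\le1/12$ and $S=H=1$. With $k$ hidden agents, estimating $W_1^\pi$ within $\epsilon$ simultaneously for all $\pi$, with probability at least $2/3$, requires $\Omega(m^{n+k}/\epsilon^2)$ episodes.*

The proof is in Appendix B.6.

## 3 Learning with Hidden Agents

Throughout this section, $m\ge2$, $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$. Like MB, we count episodes and allow exact equilibrium computation in known finite games.

### 3.1 Learning a Single Stage

We use the cheaper of two procedures. The first assigns random maps from intuitions to actions and estimates the payoffs of all pure profiles. The second keeps a hypothesis game and tests one of its equilibria against unilateral deviations. A test varies one agent at a time, so it costs $\widetilde O(m^3/\epsilon^2)$ episodes however many agents are hidden. Only $\widetilde O(m^n/\epsilon^2)$ tests can fail.

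**Proposition 3.1 (One stage).** *For $H=1$, using $O\big(R_k(m,\epsilon)\log^2\frac m{\epsilon\delta}\big)$ episodes, a learner can find an $\epsilon$-CNE $\pi$ and numbers $\hat u_i$ with $|\hat u_i-W_i^\pi|\le\epsilon$, with probability at least $1-\delta$.*

### 3.2 Learning over the Horizon

**Algorithm 1.** Set $\zeta=\epsilon/(7H^2\sqrt S)$ and $q_{h,s}=\zeta^2$ for all $h,s$. Repeat the following steps.

1. Put $\overline V_{H+1,i}=0$ and $\epsilon_{h,s}=\zeta/\sqrt{q_{h,s}}$.
2. For $h=H,\dots,1$ and each state $s$:
   - Apply Prop. 3.1 at accuracy $\epsilon_{h,s}$ to the stage payoffs $(Y_{i,h}+\overline V_{h+1,i}(S_{h+1}))/H$, obtaining $\pi_h(\cdot\mid s,\cdot)$ and $\hat u_i$. Reach $(h,s)$ with the policy stored for it. If none is stored, then $\epsilon_{h,s}=1$; take any rule and $\hat u_i=0$.
   - Set $\overline V_{h,i}(s)=\min\{H-h+1,\ H(\hat u_i+2\epsilon_{h,s})\}$.
3. Run $\pi$ to obtain empirical state frequencies $\hat d_h(s)$.
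4. If $\hat d_h(s)>3q_{h,s}$ for some $(h,s)$, double $q_{h,s}$ and store $\pi$ for that pair. Otherwise return $\pi$.

**Theorem 3.2 (Upper bound).** *Let $\iota=\log\frac{mSH}{\epsilon\delta}$. In every CMG with $k$ hidden agents, Algorithm 1 returns an $\epsilon$-CNE with probability at least $1-\delta$, within*
$$O\Big(S^2H^2\iota^3\,R_k\big(m,\tfrac{\epsilon}{H^2\sqrt S}\big)\Big)\ \le\ O\big(S^4H^{10}\iota^3R_k(m,\epsilon)\big)$$
*episodes.*

Both results are proved in Appendix C. For fixed $n,S,H$, in the range of Thm. 2.3, we conclude that $K_k^*=\widetilde\Theta(R_k)$:

| Hidden agents | Minimax episodes, up to logarithms |
|---|---|
| $k=0$ | $m^{n+1}/\epsilon^2$ |
| $k=1$ | $m^{n+2}/\epsilon^2$ |
| $k=2$ | $m^{n+3}/\epsilon^2$ |
| $k\ge3$ and $\epsilon\ge m^{1-k/2}$ | $m^{n+3}/\epsilon^4$ |
| $k\ge3$ and $\epsilon\le m^{1-k/2}$ | $m^{n+k+1}/\epsilon^2$ |

**Corollary 3.3 (Observed executed actions).** *If the learner assigns counterfactual policies and sees states, rewards and executed actions, but no intuitions, then $\widetilde O(S^3H^6m^{n+1}/\epsilon^2)$ episodes suffice.*

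Thus Assumptions E.1–E.3 of MB can be dropped once exploration is allowed to depend on intuitions.

## 4 Conclusions

For fixed $n,S,H$, large $m$ and $\epsilon\le1/\mathrm{polylog}(m)$, we determined the cost of hiding agents up to logarithms. At moderate accuracy, the exponent of $m$ stops growing after the second hidden agent. Our bounds do not settle the dependence on $S$ and $H$, the case of growing $n$, or the lower bound at constant $\epsilon$. They also do not cover hidden agents that learn or send messages on their own.

# Supplementary Material

## A Notations

| Symbol | Meaning in Appendix B |
|---|---|
| $V=\{0,1\}^b$, $\sigma$, $v^*$ | search space, a permutation of $V$, and $\sigma^{-1}(0)$ |
| $J$, $M=q^2$ | numbers of roles and indices in an intuition |
| $g$, $L$ | an address, and the number of addresses |
| $\Lambda$ | number of addresses that meet one payoff entry |
| $z_g$, $\theta_{g,t}$ | the bit stored at $g$, and the vectors that encode it |
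| $\lambda$ | scale of the unknown payoffs |

## B Proofs for Section 2

### B.1 A Circuit Whose Fixed Points Invert a Permutation

**Lemma B.1.** *There is an absolute integer $c\ge1$ such that, for every $b\ge2$, there is a system of at most $b^c$ variables $p_j\in[0,1]$ of the following form. Two blocks $F,G$ of $b$ variables are called answers. Every other variable is a gate, with an affine function $\ell_j(p)$ whose coefficients are at most $b^c$ in absolute value. Two blocks $\bar x,\bar y$ of $b$ gates are called inputs.*

*For any permutation $\sigma$ of $V$, suppose that:*

1. *$|p_j-\langle\ell_j(p)\rangle|\le b^{-c}$ for every gate;*
2. *if $\|\bar x-v\|_\infty\le1/3$ with $v\in V$, then $\|F-\sigma(v)\|_\infty\le b^{-c}$;*
3. *if $\|\bar y-w\|_\infty\le1/3$ with $w\in V\setminus\{0\}$, then $\|G-\sigma^{-1}(w)\|_\infty\le b^{-c}$.*

*Then $\|\bar x-v^*\|_\infty\le1/3$.*

*Proof.* **The field.** Let $P=(x,y,u,\omega)$ range over the box $\mathcal B=[-1,2]^{2b}\times[-4,4]^2$. Define, coordinatewise,
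$$\hat v=\langle3x-1\rangle,\qquad \hat w=\langle3y-1\rangle,\qquad \mathrm{mix}(a,a')=\min\{1-\langle u\rangle,a\}+\min\{\langle u\rangle,a'\}.$$
For $a,a'\in[0,1]^b$, the mix equals $a$ when $u\le0$ and $a'$ when $u\ge1$. For $a,a'\in V$ it always lies in $[0,1]^b$. Let $d(x)=\sum_l\min\{|x_l|,|x_l-1|\}$. If $d(x)<1/4$, then $\hat v\in V$ and $d(x)=\|x-\hat v\|_1$.

There are three *charts*, labeled $-$, $+$ and $0$. Their residuals are
$$\begin{aligned}
\xi^-&=\big(x-\hat v,\ \ y-\mathrm{mix}(\hat v,F),\ \ \max\{u,-u-8\langle1-\|\hat v\|_1\rangle\}+|\omega|-2\big),\\
\xi^+&=\big(x-\mathrm{mix}(\hat w,G),\ \ y-\hat w,\ \ |u|+|\omega|-2\big),\\
\xi^0&=\big(x,\ \ y,\ \ u+|\omega|-2\big).
\end{aligned}$$
The maximum in $\xi^-$ equals $u$ if $\hat v=0$, and $|u|$ if $\hat v\in V\setminus\{0\}$. The weights of the charts are
$$\begin{aligned}
\phi^-&=\big\langle1-4\max\{\|\xi^-\|_1,\ d(x),\ \omega\}\big\rangle,\\
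\phi^+&=\big\langle1-4\max\{\|\xi^+\|_1,\ d(y),\ -\omega,\ 1-\|\hat w\|_1\}\big\rangle,\\
\phi^0&=\langle-\omega-3\rangle.
\end{aligned}$$
A chart is *active* if its weight is positive.

Define a field $\Psi$ as follows. Its $(x,y,u)$-part is minus the sum of the three residuals, each truncated coordinatewise to $[-\phi,\phi]$ for its own weight $\phi$. Its $\omega$-part is $\max\{\phi^-,\phi^+\}-1/2$.

**The system.** As a function of $(P,F,G)$, the field is a constant-depth network of affine maps and positive parts. Its size, coefficients and intermediate values are $b^{O(1)}$. Use one gate for each unit, rescaled to $[0,1]$. Use one gate for each rescaled coordinate of $P$, with $\ell_j$ the corresponding rescaled coordinate of $P+\Psi$. Add gates $\bar x,\bar y$ computing $\langle x\rangle,\langle y\rangle$.

Since the depth is constant, gate errors grow by a factor of at most $b^{O(1)}$. For large $c$, conditions 2 and 3 let us replace $F$ by $\sigma(\hat v)$ when $d(x)<1/4$, and $G$ by $\sigma^{-1}(\hat w)$ when $d(y)<1/4$ and $\hat w\ne0$. After these replacements we still have
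$$\|P-\mathrm{proj}_{\mathcal B}(P+\Psi)\|_\infty\le\tau:=\frac1{100(2b+1)}.$$
So a coordinate with $\Psi_l>\tau$ is within $\tau$ of its upper limit, and one with $\Psi_l<-\tau$ is within $\tau$ of its lower limit.

**Active charts have the same residual.** Suppose $-$ and $+$ are active. Then $|\omega|<1/4$, $|u|>3/2$ and $\hat w\ne0$. If $u>0$, then $y$ is within $1/4$ of $\sigma(\hat v)$, so $\hat w=\sigma(\hat v)$. If $u<0$, then similarly $\hat w=\hat v$. In both cases the two residuals equal $(x-\hat v,\ y-\hat w,\ |u|+|\omega|-2)$.

Suppose $0$ is active. Then $\omega<-3$, so $+$ is inactive. If $-$ is active, its last coordinate forces $\hat v=0$ and $u<0$, which gives $\xi^-=\xi^0$. Write $\xi$ for the common residual.

**The residual is small.** Some chart has weight at least $1/4$. Indeed, if $\phi^-,\phi^+<1/4$, then $\Psi_\omega<-1/4$, so $\omega\le-4+\tau$ and $\phi^0\ge1-\tau$. Consequently $\xi_l>\tau$ would give $\Psi_l<-\tau$ and put coordinate $l$ within $\tau$ of its lower limit.

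This cannot happen if $-$ or $+$ is active, since then $x,y\in[-1/4,5/4]^b$ and $|u|\le9/4$. It cannot happen if $0$ is active either, since $\xi^0$ is the displacement from $(0,0,2-|\omega|)$, a point at distance at least 1 from all limits. The case $\xi_l<-\tau$ is symmetric. Hence $\|\xi\|_1\le0.01$.

**Conclusion.** If $0$ is active, this bound gives $\hat v=0$ and $u<0$, so $\xi^-=\xi^0$ and $-$ is active too. Thus $-$ or $+$ is active. Suppose that $+$ is active, or that $-$ is active with $\hat v\ne v^*$. We claim that $\max\{\phi^-,\phi^+\}\ge0.96$.

- If $-$ is active and $\omega\le0$, or $+$ is active and $\omega\ge0$, this follows from $\|\xi\|_1\le0.01$.
- If $+$ is active and $\omega<0$, then $|u|>3/2$. The point $x$ is within $0.01$ of $\sigma^{-1}(\hat w)$ if $u>0$, and of $\hat w\neq0$ if $u<0$. So $\xi^-=\xi^+$ and $\phi^-\ge0.96$.
- If $-$ is active, $\hat v\ne v^*$ and $\omega>0$, then $|u|>3/2$. If $u>0$, then $y$ is within $0.01$ of $\sigma(\hat v)\ne0$. If $u<0$, then $\hat v\ne0$ and $y$ is within $0.01$ of $\hat v$. So $\xi^+=\xi^-$ and $\phi^+\ge0.96$.

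The claim gives $\Psi_\omega\ge0.46$, so $\omega\ge4-\tau$. No chart is active there, a contradiction. Therefore $-$ is active with $\hat v=v^*$. Then $\|x-v^*\|_1<1/4$, and the lemma follows. □

### B.2 Hiding a Bit in a Best Response

Let $r\ge1$ and $M\ge r^2$. For $z\in\{0,1\}$, define a law $\mathcal D_z$ on $\{-1,0,1\}^M$ as follows. Draw $D\sim\mathrm{Bin}(2r,1/2)-r$ conditioned on $D\equiv z\pmod2$. Then place independent fair signs on a uniformly random set of $D^2$ coordinates. The zero vector has probability $0$ under $\mathcal D_1$. Under $\mathcal D_0$ it has probability
$$\mu=2\binom{2r}r4^{-r}\ \ge\ r^{-1/2}.$$

**Lemma B.2.** *A procedure adaptively chooses pairs $(\gamma,a)\in\mathbb R\times[M]$ and sees $\gamma\theta(a)+Z$, with a fresh standard normal $Z$ each time. Suppose that always $\sum\gamma^2\le E:=M/(6r^2)^3$. Then its output laws under $\theta\sim\mathcal D_0$ and $\theta\sim\mathcal D_1$ are within total variation distance $2^{-r}+e^{-M/(18r^2)}$.*

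*Proof.* **Exact queries.** Generate $\theta$ from a uniform injection $[r^2]\to[M]$, independent signs, and a uniform mask in $\{0,1\}^{r^2}$ of weight $D^2$. Given $D$, the probability that $j$ specified mask bits all equal one is a polynomial of degree $2j$ in $D$. For the unconditioned $D$, we have $\mathbb E[(-1)^Df(D)]=0$ whenever $\deg f<2r$, because this is a $2r$-th finite difference. Hence any $r-1$ mask bits have the same joint law for both values of $z$.

Consider a procedure making at most $M/(2r^2)$ exact coordinate queries. Stop it just before its $r$-th distinct query in the image of the injection. Given the injection, the signs and its coins, the stopped procedure is a decision tree of depth less than $r$ on the mask. Its law therefore does not depend on $z$.

The undiscovered positions remain uniform among the unqueried coordinates. So the procedure is stopped with probability at most $\binom{r^2}r(2r^2)^{-r}\le2^{-r}$.

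**Noisy queries.** Put $\varrho=1/(6r^2)$. Attach to coordinate $a$ a Brownian motion with drift $\theta(a)$. Answer $(\gamma,a)$, for $\gamma\ne0$, with its next increment of duration $\gamma^2$ divided by $\gamma$. We simulate these motions with exact queries.

On $[0,\varrho^2]$, a path is generated from its endpoint by a Brownian bridge that does not depend on the drift. The rescaled endpoint has law $\mathcal N(\varrho\theta(a),1)$. The three possible laws share a component of mass $P(|Z|\ge\varrho)\ge1-\varrho$. So each initial segment can be generated by querying $\theta(a)$ with probability $\varrho$, independently of $\theta$. By Chernoff's bound this takes at most $2\varrho M$ queries, except with probability $e^{-\varrho M/3}$.

At most $E/\varrho^2=\varrho M$ motions run beyond time $\varrho^2$, and we query those coordinates when they do. The total is at most $3\varrho M=M/(2r^2)$ queries, so the first part applies. □

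### B.3 Orthogonal Addresses

Let $q\ge2$ be a power of two. Let $I\subset\mathbb F_q$ contain one element of each pair $\{\beta,\beta+1\}$. For a nonempty slope set $\Gamma\subseteq\mathbb F_q$, let $\mathcal L(\Gamma)$ be the set of $|\Gamma|q/2$ affine maps of $\mathbb F_q$ with slope in $\Gamma$ and intercept in $I$. For $g\in\mathcal L(\Gamma)$, put
$$\chi_g(t,a)=\mathbf 1\{a=g(t)\}-\mathbf 1\{a=g(t)+1\}.$$

**Lemma B.3.** *For $g,g'\in\mathcal L(\Gamma)$ and uniform $t\in\mathbb F_q$:*

- *(a) $\mathbb E_t\,\chi_g(t,g'(t))=\mathbf 1\{g=g'\}$;*
- *(b) $\mathbb E_t\sum_a\chi_g(t,a)\chi_{g'}(t,a)=2\cdot\mathbf 1\{g=g'\}$;*
- *(c) at each point $(t,a)$, exactly $|\Gamma|$ of the functions $\chi_g$ are nonzero.*

*Proof.* Lines with different slopes meet exactly once, so their signed contributions cancel. For a fixed slope, the graphs of the maps $g$ and $g+1$ partition the plane. □

Now let several agents each have an independent uniform *index* $(t_{i1},t_{i2})\in\mathbb F_q^2$ and a *move* $(a_{i1},a_{i2})\in\mathbb F_q^2$. Choose slope sets $\Gamma_{ie}$ for $e=1,2$, with $\Gamma_{ie}=\{0\}$ for logged agents. An *address* is a tuple $g\in\prod_{i,e}\mathcal L(\Gamma_{ie})$, and we set $\chi_g=\prod_{i,e}\chi_{g_{ie}}(t_{ie},a_{ie})$.

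Fix deterministic maps from indices to moves. Let $\alpha_g$ be the expectation of $\chi_g$ given the indices of the logged agents. Then
$$\sum_g\alpha_g^2\le4^n.\tag{1}$$
Indeed, the sum factors over agents. A logged agent contributes 1, by (c). For a hidden agent, (b) shows that its functions are orthogonal with squared norm 4, in the inner product that averages over indices and sums over moves. The indicator of the graph of its map has norm 1. Bessel's inequality bounds its factor by 4.

### B.4 The Hard Games

From here through B.5, $m$ is large, and $o(1)$ terms vanish as $m\to\infty$ uniformly in $\epsilon$.

**Parameters.** Put $b_0=\lceil2n\log_2m\rceil$, $J=10nb_0^c$ and $r=\lceil2\log_2m\rceil$. Let $M=q^2$ be the largest power of 4 with $JM\le m$. Set $\lambda=48n\epsilon J^n/\mu$. For large enough $C$, the hypothesis on $\epsilon$ gives
$$\epsilon J^4\le\mu/12,\qquad \lambda\le\min\{\sqrt\epsilon,\ \log^{-2}m\}.\tag{2}$$
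Let $\Lambda$ be the largest power of two satisfying
$$\Lambda\le\min\Big\{M^{\max\{k-1,0\}},\ \frac M{\lambda^2\log^4m}\Big\}.\tag{3}$$
Form addresses for agents $2,\dots,n$ as in B.3, using slope sets whose sizes are powers of two with product $\Lambda$. The first bound in (3) makes this possible. There are $L=\Lambda(M/4)^{n-1}$ addresses. Let $b$ be the largest integer with $2b2^b\le L$. Then $2\le b\le b_0$ and $2^b\ge L/(4b+4)$. Take the system of Lemma B.1 for this $b$.

**Stored bits.** Identify each $\mathcal L(\Gamma_{ie})$ with the bit strings of the appropriate length, so that addresses are bit strings. For an answer variable $o$ and $v\in V$, let $g(o,v)$ consist of $v$ followed by a fixed label of $o$. Given $\sigma$, set
$$z_{g(F_l,v)}=\sigma(v)_l,\qquad z_{g(G_l,w)}=\sigma^{-1}(w)_l\quad(w\ne0),$$
and $z_g=0$ at all other addresses. Draw $\theta_{g,t}\sim\mathcal D_{z_g}$ independently for every address $g$ and every $t\in\mathbb F_q^2$. The *input block* of $F_l$ is $\bar x$, and that of $G_l$ is $\bar y$.

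**Intuitions and moves.** Each intuition is a uniform pair (role, index) in $[J]\times\mathbb F_q^2$, viewed as a subset of $[m]$. Intuitions are independent across agents. Each role has a menu of at most $m$ moves, onto which the $m$ actions are mapped by a fixed surjection. Roles not listed below are idle.

| Agent | Role | Menu |
|---|---|---|
| 2 | var$(j)$, for each variable $j$ | $\{0,1\}$ |
| 1 | check$(j)$, for each gate $j$ | $\{0,1\}$ |
| 1 | name$(o,i,e)$, for each answer $o$, $i\ge2$, $e\in\{1,2\}$ | strings in $\mathcal L(\Gamma_{ie})$ consistent with the label of $o$ |
| $i\ge2$ | point$(o)$, for each answer $o$ | $\mathbb F_q^2$ |
| 1 | read$(o)$, for each answer $o$ | $\{\text{pass}\}\cup([M]\times\{\pm1\})$ |

**Rewards.** Given intuitions and actions, the rewards are independent Bernoulli variables with mean $1/2$ plus a *score*. For a gate $j$, write $\ell_j(p)-p_j=\sum_{j'}f_{jj'}(p_{j'})$, where each $f_{jj'}$ is affine and bounded by $J/2$ in absolute value on $[0,1]$. All scores are zero except the following.

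1. Role check$(j)$ playing $a$, against var$(j')$ playing $a'$, scores $af_{jj'}(a')/J$.
2. Role var$(j)$ playing $a'$, against check$(j)$ playing $a$, scores $a'(a-1/2)$.
3. Suppose component $(i,e)$ contains address bit $l\le b$, and let $j$ be variable $l$ of the input block of $o$. Role name$(o,i,e)$, against var$(j)$ playing $a'$, scores $1/2$ if that bit of its move equals $a'$.
4. Agent $i$ in role point$(o)$, against name$(o,i,e)$ playing the line $g$, scores $1/2$ if $a_{ie}=g(t_{ie})$.
5. Suppose agent 1 has role read$(o)$ and index $t$, and all others have role point$(o)$. Then pass scores $\lambda/2$, and $(a,s)$ scores
$$\lambda s\sum_g\chi_g\,\theta_{g,t}(a).\tag{4}$$
6. Role var$(o)$ playing $a'$, against read$(o)$, scores $\frac12a'(\mu/2-\mathbf 1\{\text{pass}\})$.

Only (4) depends on $\sigma$ and $\theta$. Call $\theta$ *good* if both of the following hold:

- All scores (4) lie in $[-1/4,1/4]$.
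- For every $g$ with $z_g=0$, at least a fraction $3\mu/4$ of the vectors $\theta_{g,t}$ vanish.

A good $\theta$ defines a CMG in the sense of [MB, Def. 2.1]. Take each agent's latent variable to be its intuition, the common latent to be constant, and the reward latents to be uniform.

For each $\sigma$, $\theta$ is good with probability $1-o(1)$. By Lemma B.3(c), the sum in (4) has $\Lambda$ independent symmetric terms in $\{-1,0,1\}$, with total variance at most $\Lambda r^2/M$. By Bernstein's inequality, (2) and (3), its absolute value exceeds $1/(4\lambda)$ with probability $e^{-\Omega(\log^2m)}$. There are at most $m^{2n}$ such sums. By Hoeffding's inequality, the second requirement fails with probability at most $Le^{-M\mu^2/8}$.

**Lemma B.4 (Equilibria reveal $v^*$).** *Let $\theta$ be good and let $\pi$ be an $\epsilon$-CNE. Let $p_j$ be the probability of move 1 given role var$(j)$. Then $p$ satisfies conditions 1–3 of Lemma B.1.*

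*Proof.* We use one observation repeatedly. Given a role, the moves that fall at least $\Delta$ short of the best payoff at their intuition have total probability at most $\epsilon J/\Delta$. Otherwise, correcting them would gain more than $\epsilon$.

**Gates.** In check$(j)$, move 1 beats move 0 by $(\ell_j(p)-p_j)/J^2$. Suppose $\ell_j(p)-p_j>1/J$. Then check$(j)$ plays 1 with probability at least $1-\epsilon J^4\ge3/4$. So in var$(j)$, move 1 is better by at least $1/(4J)$, and $p_j\ge1-4\epsilon J^2\ge1-1/J$. Hence $\langle\ell_j(p)\rangle=1$, which is within $1/J$ of $p_j$.

The case $\ell_j(p)-p_j<-1/J$ is symmetric, and the remaining case is immediate. Since $1/J\le b^{-c}$, condition 1 holds.

**Addresses.** Suppose the input block of $o$ is within $1/3$ of $v\in V$, and put $g=g(o,v)$. In name$(o,i,e)$, the move $g_{ie}$ beats every other by at least $1/(6J)$. It is therefore played with probability at least $1-6\epsilon J^2\ge2/3$.

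It follows that in point$(o)$, agent $i$'s move $(g_{i1}(t_{i1}),g_{i2}(t_{i2}))$ beats every other by at least $1/(6J)$. Given that agents $2,\dots,n$ all have this role, they all play these moves except with probability $6n\epsilon J^2\le\lambda/8$.

**Answers.** By Lemma B.3(a) and goodness, the expected score (4) is now within $\lambda/8$ of $\lambda s\theta_{g,t}(a)$. The required roles of the other agents occur with probability $J^{1-n}$. So pass is best by at least $J^{1-n}\lambda/4$ if $\theta_{g,t}=0$, and it falls short by at least that much otherwise.

The probability of passing in read$(o)$ is therefore within $4\epsilon J^n/\lambda\le\mu/12$ of the fraction of indices with $\theta_{g,t}=0$. It is at least $2\mu/3$ if $z_g=0$, and at most $\mu/12$ if $z_g=1$. Hence in var$(o)$ the move $z_g$ is better by at least $\mu/(12J)$. This gives $|p_o-z_g|\le12\epsilon J^2/\mu\le1/J$, which proves conditions 2 and 3. □

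### B.5 Proof of Theorem 2.3

Larger $S$ and $H$ reduce to $S=H=1$ by adding unreachable states and stages with zero reward. Fix a successful learner with budget $K$. We may assume $K\le R_k\le(m/\epsilon)^{2n+1}$. We may also assume that it assigns deterministic maps, since it can draw the agents' coins itself.

Draw $\sigma$ uniformly and then draw $\theta$. By Lemmas B.1 and B.4, rounding the block $\bar x$ of the learner's output gives a *guess* that equals $v^*$ with probability at least $2/3$ for each good $\theta$.

**A Gaussian experiment.** In each episode, first draw all roles and the indices of the logged agents. Unless the roles are those of rule 5, the log can be generated without $\theta$.

Under rule 5, the rewards of agents $2,\dots,n$ are independent fair bits. Let $(a_t,s_t)$ be agent 1's move at index $t$, with $s_t=0$ for a pass. If $k\ge1$, put $\beta_t=1/M$. If $k=0$, let $\beta_t$ be the indicator of agent 1's realized index. Given what has been drawn, agent 1's reward is Bernoulli with mean
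$$y=\frac12+\frac\lambda2\sum_t\beta_t\mathbf 1\{s_t=0\}+\lambda\sum_{g,t}\alpha_g\beta_ts_t\,\theta_{g,t}(a_t).$$
Replace this mean by $\langle y+\nu Z\rangle$, where $Z$ is a fresh standard normal and $\nu^{-2}=32(2n+2)\log(m/\epsilon)$.

For good $\theta$ we have $y\in[1/4,3/4]$, so the success probability changes by at most $e^{-1/(32\nu^2)}=(\epsilon/m)^{2n+2}$. The modified experiment is defined for all $\theta$, and in it the guess is correct with probability at least $2/3-o(1)$. It accesses $\theta$ only through observations
$$\sum_{g,t}\gamma_{g,t}\,\theta_{g,t}(a_t)+Z,\qquad \gamma_{g,t}=\lambda\alpha_g\beta_ts_t/\nu.\tag{5}$$

**Opening an address.** Let $\kappa=2$ if $k\ge1$, and $\kappa=1$ if $k=0$. In each episode under rule 5, charge address $g$ the amount $\lambda^2\alpha_g^2/(M^\kappa\nu^2)$. The charge is made before agent 1's index is drawn and before (5) is observed. An address is *opened* once its total charge exceeds $E/4$, with $E$ as in Lemma B.2.

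Fix $(g,t)$. Until $g$ is opened, the sum of $\gamma_{g,t}^2$ over episodes stays at most $E$, except with probability $e^{-E/2}$. For $k\ge1$ this holds surely, since $\gamma_{g,t}^2$ is at most the charge. For $k=0$, the charge bounds the conditional mean of $\gamma_{g,t}^2$, and $\gamma_{g,t}^2\le\lambda^2/\nu^2\le1$ by (2). Thus $\exp(\sum\gamma_{g,t}^2-2\sum\text{charges})$ is a supermartingale, and the maximal inequality gives the claim.

Say that entry $F[v]$ is *touched* when some $g(F_l,v)$ is opened, or when the final guess is $v$. Entry $G[w]$ is touched when some $g(G_l,w)$ is opened. By (1), every run touches at most
$$Q=1+\frac{4^{n+1}K\lambda^2}{M^\kappa\nu^2E}\tag{6}$$
entries.

**Swapping two values.** Draw $v'$ uniformly from $V\setminus\{v^*\}$. Let $\sigma'$ be $\sigma$ with its values at $v^*$ and $v'$ exchanged. The pair $(\sigma,\sigma')$ is exchangeable. The stored bits differ only within the entries $F[v^*]$, $F[v']$ and $G[\sigma(v')]$.

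Fix the pair, and stop the run as soon as one of these three entries is touched. We claim that the stopped runs under $\sigma$ and $\sigma'$ are within total variation distance $o(1)$.

To see this, change the laws of the at most $3bM$ affected vectors $\theta_{g,t}$ one at a time. In each step a simulator samples all the other vectors, which are independent of this one. It produces (5) from one measurement of the kind in Lemma B.2, and aborts if the budget $E$ would be exceeded. Summing over the steps bounds the distance by
$$3bM\big(2^{-r}+e^{-M/(18r^2)}+2e^{-E/2}\big)=o(1).$$

Given $\sigma$, a run under $\sigma$ is independent of $v'$. It therefore touches $F[v']$ or $G[\sigma(v')]$ with probability at most $Q/(2^b-1)$. By exchangeability, a run under $\sigma'$ touches $F[v^*]$ with probability at most $Q/(2^b-1)$.

A correct run under $\sigma$ touches $F[v^*]$. So it either touches one of the other two entries, or touches $F[v^*]$ at the stopping time. Transferring the second event to $\sigma'$ gives
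$$\frac23-o(1)\le\frac{2Q}{2^b-1}+o(1).$$

**Counting episodes.** For large $m$ this yields $Q-1\ge2^b/4$. By (6),
$$K\ \ge\ \frac{2^bEM^\kappa\nu^2}{4^{n+2}\lambda^2}\ \ge\ \frac{\Lambda\,m^{n+\kappa}}{\epsilon^2\log^{O(1)}(m/\epsilon)}.$$
If $k=0$, then $\Lambda=\kappa=1$. If $k\ge1$, then $\kappa=2$, and (3) gives $\Lambda\ge\min\{m^{k-1},m/\epsilon^2\}/\log^{O(1)}m$. In both cases $K\ge R_k/\log^{O(1)}(m/\epsilon)$. □

### B.6 Proof of Proposition 2.4

Let $q$ be the largest power of two with $q^2\le m$. Apply B.3 to all $n$ agents, taking the indices as intuitions and allowing all slopes for hidden agents. There are $L=q^{2k}(q/2)^{2n}=\Omega(m^{n+k})$ addresses.

In game $g$, agent 1's reward is Bernoulli with mean $1/2+3\epsilon\chi_g$. In the null game the mean is $1/2$. All other rewards are zero. The profile that plays the lines of $g$ has value $1/2+3\epsilon$ in game $g$, so a successful estimator distinguishes that game from the null game. By Pinsker's inequality, the transcript laws satisfy $\mathrm{KL}(P_0\|P_g)\ge2/9$.

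An episode contributes at most $36\epsilon^2\,\mathbb E_0\alpha_g^2$ to this divergence. Summing over $g$ and using (1) gives $2L/9\le36\cdot4^nK\epsilon^2$. □

## C Proofs for Section 3

### C.1 Proof of Proposition 3.1

Write $u_i(\pi)=W_i^\pi$. A mixed strategy over maps $[m]\to[m]$ has the same payoffs as the counterfactual policy given by its marginals, so we identify the two. The proposition follows by running the cheaper of the two procedures below.

**Estimating every profile.** In each episode, assign each agent an independent uniform map $\psi_i$. For a pure profile $f$, put $\Omega_f=\prod_iw_i$, where
$$w_i=\begin{cases}1+\sum_{t\in[m]}\big(m\mathbf 1\{\psi_i(t)=f_i(t)\}-1\big),&i\le k,\\[2pt] m\mathbf 1\{X_i=f_i(X_i')\},&i>k.\end{cases}$$
The learner can compute these weights. Given the intuitions, actions and rewards, the unused entries of the maps are independent and uniform. Hence
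$$\mathbb E[\Omega_f\mid\mathbf X',\mathbf X,\mathbf Y]=m^n\mathbf 1\{\mathbf X=f(\mathbf X')\},$$
and so $\mathbb E[\Omega_fY_i]=u_i(f)$.

Given $\mathbf X'$, the $w_i$ are independent. Both $|w_i|$ and $\mathbb E[w_i^2\mid\mathbf X']$ are at most $m^2$ for a hidden agent and at most $m$ for a logged one. So $|\Omega_f|$ and $\mathbb E\Omega_f^2$ are at most $m^{n+k}$. By Bernstein's inequality and a union bound over the $m^{nm}$ profiles,
$$O\big(m^{n+k}(m\log m+\log(1/\delta))/\epsilon^2\big)\tag{7}$$
episodes estimate every $u_i(f)$ within $\epsilon/2$. Return a Nash equilibrium of the estimated strategic form, together with its estimated payoffs.

**Testing a hypothesis.** Write $u_i(\pi)=\sum_{\mathbf x',\mathbf x}T_i(\mathbf x',\mathbf x)\pi(\mathbf x\mid\mathbf x')$, where $T_i(\mathbf x',\mathbf x)$ is $\rho(\mathbf x')$ times the conditional mean reward. Then $0\le T_i\le1$ and $\sum T_i\le m^n$. Keep a hypothesis $\hat T_i$, initially constant and equal to $m^{-n}$, with associated payoff function $\hat u_i$.

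In each round, compute an equilibrium $\pi$ of the hypothesis game. For each $i$, hold $\pi_{-i}$ fixed and estimate $u_i(f_i,\pi_{-i})$ within $\epsilon/8$ for all maps $f_i$. This is the first procedure with a single hidden agent, so its cost is (7) with $m^2$ in place of $m^{n+k}$.

Suppose all estimates are within $\epsilon/4$ of the hypothesis. Then the hypothesis is accurate to $3\epsilon/8$ on every unilateral deviation and, by averaging, on $\pi$ itself. So $\pi$ is an $\epsilon$-CNE, and we return it with the values $\hat u_i(\pi)$.

Otherwise we have found $i$ and $\pi'=(f_i,\pi_{-i})$ with $\Delta=|u_i(\pi')-\hat u_i(\pi')|>\epsilon/8$, and we know the sign $s$ of $u_i(\pi')-\hat u_i(\pi')$. With $\eta=\epsilon/32$, update
$$\hat T_i(\mathbf x',\mathbf x)\leftarrow\hat T_i(\mathbf x',\mathbf x)\,e^{\eta s\pi'(\mathbf x\mid\mathbf x')}.$$

The potential $\sum\big(T_i\log(T_i/\hat T_i)-T_i+\hat T_i\big)$ is nonnegative and starts at no more than $m^n(n\log m+1)$. Since $e^x\le1+x+x^2$ on $[-1,1]$, an update changes it by at most
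$$-\eta\Delta+\eta^2\hat u_i(\pi')\ \le\ -\eta\Delta+\eta^2(1+\Delta)\ \le\ -2\eta^2.$$
So there are $O(m^n\log m/\epsilon^2)$ rounds. Splitting $\delta$ among them gives a total of $O\big(m^{n+3}\epsilon^{-4}\log^2\frac m{\epsilon\delta}\big)$ episodes. □

### C.2 Proof of Theorem 3.2

Let $d_h(s)$ be the probability that the current $\pi$ visits $(h,s)$. In step 3 we use $O(\iota/\zeta^2)$ episodes, so that Bernstein's inequality gives
$$|\hat d_h(s)-d_h(s)|\le(d_h(s)+\zeta^2)/4\qquad\text{for all }h,s.$$
Every call uses fresh episodes. We split $\delta$ among the calls counted below and argue on the event that all of them succeed.

**Number of iterations.** If $\hat d_h(s)>3q_{h,s}$, then $d_h(s)>2q_{h,s}$. After doubling, the stored policy therefore reaches $(h,s)$ with probability at least $q_{h,s}$. In particular $q_{h,s}\le1$, so there are $O(SH\iota)$ iterations. At termination, $d_h(s)\le5q_{h,s}$ for all $h,s$.

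**Exploitability.** Let $B_{h,i}(s)$ be agent $i$'s best-response value against $\pi_{-i}$ from $(h,s)$. Let $u_i$ be the true payoff function of the stage problem at $(h,s)$. If $B_{h+1,i}\le\overline V_{h+1,i}$, then
$$B_{h,i}(s)\le H\max_{f_i}u_i(f_i,\pi_{-i,h})\le H(\hat u_i+2\epsilon_{h,s}).$$
Backward induction thus gives $B_{h,i}\le\overline V_{h,i}$.

We also have $\overline V_{h,i}(s)\le Hu_i(\pi_h)+3H\epsilon_{h,s}$. Unrolling this inequality along $\pi$ gives, at termination,
$$B_{1,i}(s_1)-W_i^\pi\le3H\zeta\sum_{h,s}\frac{d_h(s)}{\sqrt{q_{h,s}}}\le3\sqrt5\,H\zeta\sum_{h,s}\sqrt{d_h(s)}\le7H^2\sqrt S\,\zeta=\epsilon.$$

**Episodes.** A stage call needs $O(\iota^2R_k(m,\epsilon_{h,s}))$ visits to $(h,s)$, and each attempt yields one with probability at least $q_{h,s}$. The definition of $R_k$ gives $R_k(m,\zeta/\sqrt q)\le qR_k(m,\zeta)$ for $q\le1$. By Chernoff's bound, the call uses $O(\iota^2R_k(m,\zeta))$ episodes.

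There are $O(S^2H^2\iota)$ calls, and their cost dominates that of step 3. This proves the first bound. The second follows from $R_k(m,\epsilon/x)\le x^4R_k(m,\epsilon)$ for $x\ge1$. □

### C.3 Proof of Corollary 3.3

For $k=0$, the first procedure of C.1 needs only independent uniform actions and the pairs $(X_i',X_i)$ at the stage under study. The shifts of Ex. 2.2 supply both. The rest of Algorithm 1 uses only states and rewards. The first bound of Thm. 3.2 with $k=0$ is $\widetilde O(S^3H^6m^{n+1}/\epsilon^2)$. □
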